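# PACE: Optimal Acceleration for Sums of Convex Functions under Every Gradient Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient methods minimize a smooth convex sum at the optimal rate when every summand can be differentiated in every round. In distributed training, however, the summands belong to clients that answer at irregular times. This paper determines, up to a universal constant, how much acceleration survives any given pattern of answers. We divide the time axis of each client into the gaps between its answers. We let $\Psi$ be the smallest smoothness-weighted sum of cubed gap lengths, where length is measured by a probability distribution on the rounds. We first prove that randomized methods that know the schedule in advance have worst-case error at least $\Psi R^2/120$, where $R$ bounds the distance to a minimizer. We then design a deterministic algorithm, named PACE, whose error is at most $54\Psi R^2$. It uses one gradient per active client and knows nothing about the future schedule. As consequences, we show that acceleration is governed by the root-mean-square delay, and we find the optimal gradient counts for sliding with any number of summands in a predetermined order.

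**Index Terms.** Convex optimization, acceleration, stale gradients, gradient sliding, oracle complexity.

## 1 Introduction

Many learning problems require minimizing a sum $f=f_1+\dots+f_n$ of smooth convex losses. If $f$ is $L$-smooth and has a minimizer within distance $R$, Nesterov's method reaches error $O(LR^2/T^2)$ with $T$ full gradients, and this rate is optimal [1], [2].

A full gradient is often unavailable. The losses may belong to devices that disconnect or to workers of unequal speed. Some may be so expensive that we prefer to differentiate them rarely. Each situation produces a *schedule*, which specifies the summands that can be differentiated in each round.

There are two standard responses. One is to wait for all clients before each accelerated step, so that the slowest client sets the pace. The other is to keep moving with stale gradients, for which the usual guarantees are not accelerated. Gradient sliding improves on both, but it relies on a regular schedule chosen in advance. This leaves a basic question: *for a given irregular schedule, what is the best achievable error, and can it be reached without knowing the schedule?*

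We answer both parts up to a universal constant. Our contributions are as follows.

- We associate with every schedule the value $\Psi$ of an explicit convex program and prove a lower bound of $\Psi R^2/120$. The bound holds for each schedule separately, even against randomized methods that know it beforehand.
- We propose PACE, a single-loop method with error at most $54\Psi R^2$ at every horizon. It needs only the smoothness constants. Foresight, randomization and additional parallel queries are therefore worth at most a constant factor.
- We show that the same rate is attainable when each gradient arrives one activation late, as in asynchronous computation.
- We evaluate $\Psi$ in several scenarios. In particular, if $f_i$ is $L_i$-smooth, the best predetermined order needs $\Theta\big(n+(\sum_iL_i^{1/3})^{3/2}R/\sqrt\varepsilon\big)$ gradient evaluations to reach error $\varepsilon$.

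**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the lower bound. Sections 5 and 6 present and analyze PACE. Section 7 evaluates the rate on specific schedules, and Section 8 concludes.

## 2 Related Works

**Stale gradients and unavailable clients.** Incremental aggregated gradient methods replace each missing gradient by its latest value [3]. Their rates under deterministic delays are not accelerated and depend on the largest delay [4], [5]. Delay-adaptive step sizes [6] and epoch-based analyses [7] remove the need to know that delay, but progress is still measured by the stalest client. In federated learning, MIFA [8] handles arbitrary unavailability with average staleness in its leading stochastic term. Recent work treats non-stationary availability [9]. For Markov schedules, Even [10] gives upper and lower bounds in terms of hitting times.

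When all workers share one objective, acceleration under delay is well understood [11], [12]. Tyurin [13] obtains tight time complexities under arbitrary computation dynamics. For heterogeneous objectives, that work assumes smoothness of the sum only, and its methods hear from every worker before each step.

**Acceleration with unequal gradient counts.** Accelerated sliding [14] separates the gradient counts of two smooth summands. Borodich and Kovalev [15] nest sliding loops to handle more summands, with constants that grow exponentially in the number of levels. Zhang and Jaillet [16] allow the dual blocks of a primal-dual method to have different prescribed periods, and their bounds depend on averages of those periods. These works are the closest to ours, and all use schedules of a prescribed form.

For equal smoothness constants, Woodworth and Srebro [17] give tight deterministic and nearly tight randomized bounds when the method chooses the order. To our knowledge, no earlier result determines the optimal rate for each schedule under individual smoothness, even up to logarithmic factors.

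**Techniques used in this paper.** PACE builds on dual averaging [18] and on querying gradients at averaged iterates [19], [20]. It corrects stale gradients by weighted differences, as in random gradient extrapolation [21], and treats them as predictions, as in [22]. Its compensation term is a pathwise form of the second-moment identity for martingales, in the spirit of [23]. The lower bound uses the random rotation and flat-region technique of [17]. The new ingredients are the quantity $\Psi$, the clock that tracks it online, the compensation term, and the hard instances.

## 3 System Model and Problem Setup

A server and $n$ clients solve

$$\min_{w\in\mathbb R^d} f(w)=\sum_{i=1}^n f_i(w),$$

starting from $w_0=0$. Averaging weights are absorbed into the $f_i$.

**Assumption 1 (Smoothness and convexity).** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, where $L_i>0$ is known. The function $f$ has a minimizer $w^*$ with $\|w^*\|\le R$.

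We write $L=\sum_iL_i$ and $f^*=f(w^*)$. In round $t=0,\dots,T-1$, only the clients in a possibly empty set $S_t$ can be queried. We call them *active*. The server produces its output after round $T-1$.

**Assumption 2 (Initialization).** $S_0=\{1,\dots,n\}$.

If this fails, the server can hold $w_0$ until every client has answered once and count rounds from then on. We make no assumption on the later sets.

Let client $i$ be active in rounds $0=t_0<\dots<t_{N_i-1}$, and put $t_{N_i}=T$. Its *gaps* are the $N_i$ integer intervals $(t_{j-1},t_j]$, which partition $\{1,\dots,T\}$. We denote this collection by $\mathcal I_i$, and the disjoint union of all these collections by $\mathcal I$.

For $I\in\mathcal I_i$, write $I=(s_I,e_I]$ and $L_I=L_i$. A sum over $I\ni t$ has one term per client. In that term, $s_I$ is the client's last active round before $t$.

The difficulty of the schedule is measured by

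$$\boxed{\ \Psi=\min_{m}\ \sum_{I\in\mathcal I}L_I\,m(I)^3\ }\tag{1}$$

where $m$ ranges over probability distributions on $\{1,\dots,T\}$. Clearly $0<\Psi\le L$. Under full participation, $\Psi=L/T^2$.

For the lower bound we allow a broad class of methods. Fix any finite $q\ge n$ and $\rho\ge3R$. An *admissible method* may be randomized and may know the whole schedule. In round $t$ it submits at most $q$ pairs $(i,w)$ with $i\in S_t$. It then receives $f_i(w)$ and $\nabla f_i(w)$ for all of them. Its queries and its output have norm at most $\rho$.

## 4 Fundamental Limit under an Arbitrary Schedule

The classical hard instance is a chain in which each round reveals one new coordinate [2]. We let each client also tie together all coordinates discovered during one of its gaps. These ties reveal nothing early, because a gap is already over when its client answers. The following lemma shows that, with suitable weights on the coordinates, their combined stiffness is at least of order $\Psi$.

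For weights $M_0,\dots,M_T\ge0$ and $y\in\mathbb R^{T+1}$, define

$$\mathcal E_M(y)=\sum_{I\in\mathcal I}L_I\min_{c\in\mathbb R}\sum_{k=s_I}^{e_I}M_k(y_k-c)^2 .$$

**Lemma 1.** There is a probability vector $M^*$ such that, for all $y$,

$$\mathcal E_{M^*}(y)\ge\frac{\Psi}{12}(y_T-y_0)^2 .$$

*Proof Sketch.* We exchange the maximization over $M$ with the minimization over $y$. The running maximum of $y$ then defines a distribution $m$, and integration over its levels produces the cubes in (1). Appendix A contains the full proof.

**Theorem 1.** Fix a schedule satisfying Assumption 2, and fix $L_1,\dots,L_n,R,q,\rho$. For all sufficiently large $d$ and every admissible method, there is an instance satisfying Assumption 1 on which the output $\hat w$ obeys

$$\mathbb E f(\hat w)-f^*\ge\frac{\Psi R^2}{120}.$$

*Proof Sketch.* We build the losses from $\mathcal E_M$ and add a term that pulls $y_0$ toward $R$. After a random rotation, the method cannot discover the last coordinate. Lemma 1 turns this missing coordinate into an error of order $\Psi R^2$. Appendix B contains the full proof.

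**Remark 1.** The instance may depend on the schedule, which is appropriate when availability can be related to the data. If the order is drawn at random after the losses are fixed, faster rates can be possible [17], [21]. Theorem 1 makes no claim about that model.

## 5 Proposed Algorithm: PACE

PACE has three components. A clock sets the step weights, a correction repairs stale gradients, and a compensation term offsets the lateness of that repair.

**Clock.** Set $\phi_0=0$. For $t\ge1$, let $\phi_t\ge\phi_{t-1}$ solve

$$\sum_{I\ni t}L_I(\phi_t-\phi_{s_I})^2=1.\tag{2}$$

The left side is strictly increasing and unbounded in $\phi_t\ge\phi_{t-1}$. At $\phi_t=\phi_{t-1}$ it is at most one, since each nonzero term also occurs in the equation for round $t-1$. Hence the solution exists and is unique, and $\phi_1>0$.

Put $A_t=\phi_t^3$ and $a_t=A_t-A_{t-1}$. The model is a weighted average of auxiliary points $z_t$:

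$$w_t=\frac{A_{t-1}w_{t-1}+a_tz_t}{A_t}.\tag{3}$$

**Correction.** For $I\in\mathcal I_i$ and $t>s_I$, define

$$\Delta_I=\nabla f_i(w_{e_I})-\nabla f_i(w_{s_I}),\qquad b_{I,t}=A_t-A_{s_I}.$$

The server uses the cumulative gradient

$$G_t=A_t\nabla f(w_0)+\sum_{I:\,e_I<t}b_{I,t}\Delta_I .\tag{4}$$

Thus an absent client is represented by its latest gradient. When it returns, the new gradient replaces the old one for the entire gap.

**Compensation.** The correction arrives after $z$ has moved. We record the movement since the start of the gap by

$$\xi_{I,t}=\sum_{k=s_I+1}^{t-1}a_k(z_t-z_k)=(A_{t-1}-A_{s_I})z_t-A_{t-1}w_{t-1}+A_{s_I}w_{s_I}.\tag{5}$$

The point $z_t$ is defined by

$$72\,\phi_t z_t=H_t-G_t,\qquad H_t=\sum_{I\ni t}c_{I,t}\,\xi_{I,t},\qquad c_{I,t}=\frac{4L_Ib_{I,t}}{A_t}.\tag{6}$$

Since $b_{I,t}\le3\phi_t^2(\phi_t-\phi_{s_I})$, equation (2) gives

$$\sum_{I\ni t}c_{I,t}b_{I,t}\le36\,\phi_t .\tag{7}$$

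Therefore (6) has the explicit solution

$$z_t=-\frac{G_t+\sum_{I\ni t}c_{I,t}\,(A_{t-1}w_{t-1}-A_{s_I}w_{s_I})}{72\phi_t-\sum_{I\ni t}c_{I,t}\,(A_{t-1}-A_{s_I})},\tag{8}$$

whose denominator is at least $36\phi_t$.

> **Algorithm 1: PACE**
>
> 1. Set $w_0=0$ and $\phi_0=0$. Collect $\nabla f_i(w_0)$ from all clients.
> 2. For $t=1,2,\dots$:
>    - Compute $\phi_t$ by (2), $z_t$ by (8), and $w_t$ by (3).
>    - If an output is requested, return $w_t$.
>    - Collect $\nabla f_i(w_t)$ from each $i\in S_t$. Record $\Delta_I$ for its current gap, and open a new gap at $t$.

The computation of $w_t$ uses only completed gaps and the left endpoints of open gaps. It does not depend on $S_t,S_{t+1},\dots$, on $T$, or on $R$.

**Comparison with gradient extrapolation [21].** That method amplifies the latest gradient difference by a factor matched to the sampling probability, and its errors cancel in expectation. An arbitrary schedule offers no such cancellation. PACE uses the realized weight of the gap, and $H_t$ cancels the resulting first-order error on every trajectory.

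**Practical implementation.** The sums in (2), (4) and (8) expand into a constant number of running sums, which change only when a client answers. A round therefore costs $O((1+|S_t|)d)$ arithmetic operations. Two vectors are stored per client, namely its last query point and its last gradient. Rounds with no active client do not advance the clock and can be skipped.

## 6 Convergence of PACE

We first show that the online clock tracks the offline quantity $\Psi$. Write $\delta_I=\phi_{e_I}-\phi_{s_I}$.

**Lemma 2.** The clock satisfies

$$\sum_{I\in\mathcal I}L_I\delta_I^3\le3\phi_T,\qquad 1\le\Psi\phi_T^2\le3 .$$

*Proof Sketch.* The upper bounds follow by summing (2) against the clock increments. For the lower bound, the optimality conditions of (1) give a feasible clock, and $\phi$ never falls behind it. Appendix C contains the full proof.

For the analysis at horizon $T$, we redefine $z_{T+1}=w^*$ and put $d_t=z_{t+1}-z_t$ for $1\le t\le T$. The differences $\Delta_I$ with $e_I=T$ occur only in the analysis.

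**Lemma 3.** Under Assumptions 1 and 2,

$$A_T\big(f(w_T)-f^*\big)\le-\sum_{t=1}^T\Big\langle G_t+\sum_{I\ni t}b_{I,t}\Delta_I,\ d_t\Big\rangle-\sum_{I\in\mathcal I}\frac{A_{s_I}}{2L_I}\|\Delta_I\|^2.\tag{9}$$

*Proof.* Let $I=(s,e]\in\mathcal I_i$ and $g_I=\nabla f_i(w_e)$. Convexity and smoothness [2, Theorem 2.1.5] give

$$f_i(w_e)-f_i(w_s)\le\langle g_I,w_e-w_s\rangle-\frac{\|\Delta_I\|^2}{2L_i},\qquad f_i(w_e)-f_i(w^*)\le\langle g_I,w_e-w^*\rangle .$$

Multiply these inequalities by $A_s$ and $A_e-A_s$, respectively, and add them. Since $A_ew_e-A_sw_s=\sum_{k\in I}a_kz_k$, we obtain

$$A_e\big(f_i(w_e)-f_i(w^*)\big)-A_s\big(f_i(w_s)-f_i(w^*)\big)\le\sum_{k\in I}a_k\langle g_I,z_k-w^*\rangle-\frac{A_s}{2L_i}\|\Delta_I\|^2 .$$

Summing over all gaps telescopes the left side to $A_T(f(w_T)-f^*)$.

On the right side, substitute $z_k-w^*=-\sum_{t=k}^Td_t$ and use

$$\sum_{I\ni k}g_I=\nabla f(w_0)+\sum_{I:\,s_I<k}\Delta_I .$$

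The vector paired with $-d_t$ is then $A_t\nabla f(w_0)+\sum_{I:\,s_I<t}b_{I,t}\Delta_I$. By (4), it equals $G_t+\sum_{I\ni t}b_{I,t}\Delta_I$. ∎

The sum over $I\ni t$ in (9) consists of corrections that have not yet arrived. The next lemma bounds their total effect.

**Lemma 4.** The pending corrections satisfy

$$-\sum_{t=1}^T\sum_{I\ni t}b_{I,t}\langle\Delta_I,d_t\rangle\le\sum_{t=1}^T\Big(\langle H_t,d_t\rangle+18\phi_t\|d_t\|^2\Big)+\sum_{I\in\mathcal I}\frac{A_{s_I}+\delta_I^3}{2L_I}\|\Delta_I\|^2 .\tag{10}$$

*Proof Sketch.* The terms of one gap add up to $-\langle\Delta_I,\xi_{I,e_I+1}\rangle$. After Young's inequality, we expand $\|\xi_{I,e_I+1}\|^2$ one increment at a time. The cross terms form $H_t$, and (7) controls the squared increments. Appendix D contains the full proof.

**Theorem 2.** Under Assumptions 1 and 2, for every schedule and every $T\ge1$, PACE satisfies

$$f(w_T)-f^*\le\frac{54R^2}{\phi_T^2}\le54\,\Psi R^2,\qquad\|w_T-w^*\|\le\sqrt3\,R .$$

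*Proof.* Combining (9), (10) and (6) gives

$$A_T\big(f(w_T)-f^*\big)\le\sum_{t=1}^T\phi_t\Big(72\langle z_t,d_t\rangle+18\|d_t\|^2\Big)+\sum_{I\in\mathcal I}\frac{\delta_I^3}{2L_I}\|\Delta_I\|^2 .\tag{11}$$

We have $2\langle z_t,d_t\rangle=\|z_{t+1}\|^2-\|z_t\|^2-\|d_t\|^2$. Since $\phi_t$ is nonnegative and nondecreasing,

$$\sum_{t=1}^T\phi_t\big(\|z_{t+1}\|^2-\|z_t\|^2\big)\le\phi_T\|w^*\|^2 .$$

The first sum in (11) is therefore at most $36\phi_TR^2-18\phi_T\|z_T-w^*\|^2$.

Let $r_T=\max\{R,\|z_1-w^*\|,\dots,\|z_T-w^*\|\}$. By (3), all of $w_0,\dots,w_T$ lie within distance $r_T$ of $w^*$. Hence $\|\Delta_I\|\le2L_Ir_T$, and Lemma 2 bounds the second sum in (11) by $6\phi_Tr_T^2$. Dividing by $\phi_T$, we get

$$\phi_T^2\big(f(w_T)-f^*\big)+18\|z_T-w^*\|^2\le36R^2+6r_T^2 .\tag{12}$$

The iterates do not depend on the horizon, so (12) also holds at every earlier horizon. Thus $18\|z_t-w^*\|^2\le36R^2+6r_T^2$ for all $t\le T$. It follows that $18r_T^2\le36R^2+6r_T^2$, that is, $r_T^2\le3R^2$. Substituting into (12) and applying Lemma 2 proves the theorem. ∎

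**Remark 2.** The iterates have norm at most $(1+\sqrt3)R\le3R$, so PACE is admissible. Theorems 1 and 2 show that the dimension-free minimax error of every schedule is $\Theta(\Psi R^2)$, with constants independent of $n$, $T$ and the $L_i$. Theorem 2 holds for each trajectory, so it also covers an adversary that chooses $S_t$ after seeing $w_t$.

In asynchronous computation, a worker receives a new model at the moment it delivers the gradient of the previous one. This changes only the constant.

**Corollary 1.** Suppose that a gradient requested in a round $t\ge1$ is delivered only in that client's next active round. A variant of PACE that needs no knowledge of the future schedule has error at most $432\,\Psi R^2$.

The variant and its proof are in Appendix E. Theorem 1 still applies, since late delivery only restricts the method.

## 7 Performance Evaluation

We now evaluate the rate analytically. Choosing $m$ uniform in (1) gives an upper bound on $\Psi$. Applying Jensen's inequality to the $N_i$ gaps of each client gives a lower bound:

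$$\sum_{i=1}^n\frac{L_i}{N_i^2}\ \le\ \Psi\ \le\ \frac1{T^3}\sum_{I\in\mathcal I}L_I|I|^3 .\tag{13}$$

### 7.1 Clients with Unequal Delays

Suppose client $i$ is active at least once in any $\tau_i$ consecutive rounds. Then its gaps have length at most $\tau_i$, and

$$f(w_T)-f^*\le\frac{54R^2}{T^2}\sum_iL_i\tau_i^2 .\tag{14}$$

If it is active exactly at the multiples of $\tau_i\le T$, then $N_i\le2T/\tau_i$. By (13) and Theorem 1, the bound (14) is then tight up to a constant. The relevant delay is thus the smoothness-weighted root mean square. Two examples with $L_i=L/n$ separate it from the usual measures.

- **The maximum delay is too pessimistic.** Let $n$ be a square, let one client have period $\sqrt n$, and let all others have period one. PACE has error $O(LR^2/T^2)$. Acceleration with waiting makes only about $T/\sqrt n$ steps, so its worst-case error is of order $nLR^2/T^2$.
- **The average delay is too optimistic.** Let the slow client have period $n\le T$ instead. The average period is below two, but every admissible method has worst-case error $\Omega(nLR^2/T^2)$.

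If $f$ is also $\mu$-strongly convex, restarting gives a linear rate. Hold the current point for $\max_i\tau_i$ rounds to collect all gradients. Then run PACE from that point with $T=\lceil(216\sum_iL_i\tau_i^2/\mu)^{1/2}\rceil$. By (14), the squared distance to $w^*$ is at least halved. Squared distance $\varepsilon\le R^2/2$ is therefore reached in

$$O\Big(\Big(\max_i\tau_i+\sqrt{\textstyle\sum_iL_i\tau_i^2/\mu}\Big)\log\frac{R^2}{\varepsilon}\Big)$$

rounds.

### 7.2 Gradient Sliding with Many Summands

Here we design the schedule ourselves.

**Corollary 2.** Let $N_1,\dots,N_n$ be positive integers. There is a schedule on which PACE evaluates $\nabla f_i$ exactly $N_i$ times and has error at most $54R^2\sum_iL_i/N_i^2$. On every fixed schedule with these activation counts, every admissible method has worst-case error at least $\frac{R^2}{120}\sum_iL_i/N_i^2$ in sufficiently high dimension.

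*Proof.* Let $T$ be a common multiple of the $N_i$, and apply (14) with periods $\tau_i=T/N_i$. The converse follows from Theorem 1 and (13). ∎

Let $\Lambda=\sum_iL_i^{1/3}$. The choice $N_i=\lceil L_i^{1/3}R\sqrt{54\Lambda/\varepsilon}\,\rceil$ achieves error $\varepsilon$. Conversely, Hölder's inequality gives

$$\Lambda^3\le\Big(\sum_i\frac{L_i}{N_i^2}\Big)\Big(\sum_iN_i\Big)^2 .$$

Under Assumption 2, the optimal total number of gradient evaluations in a predetermined order is therefore

$$\Theta\Big(n+\Big(\sum_iL_i^{1/3}\Big)^{3/2}\frac{R}{\sqrt\varepsilon}\Big).$$

For $L_i=L/n$, this agrees with the deterministic complexity in [17].

Corollary 2 also determines the cost of separating complexities. Suppose $L_iR^2\ge\varepsilon$ for all $i$, and we require $N_i\le C\sqrt{L_iR^2/\varepsilon}$ for all $i$ simultaneously. The smallest possible $C$ is $\Theta(\sqrt n)$, however widely the $L_i$ are spread.

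### 7.3 Random Availability

Suppose client $i$ is active with probability at least $p_i$ in each round, conditionally on the past. The probabilities may be unknown, and the clients may be correlated.

For the gap $I\in\mathcal I_i$ containing $t$, we have $\Pr(t-s_I\ge k)\le(1-p_i)^{k-1}$. Hence $\mathbb E(t-s_I)^2\le2/p_i^2$. Since $|I|^3\le3\sum_{t\in I}(t-s_I)^2$, Theorem 2 and (13) yield

$$\mathbb Ef(w_T)-f^*\le\frac{324R^2}{T^2}\sum_i\frac{L_i}{p_i^2}.$$

For the reason given in Remark 1, we do not claim that this is optimal when the schedule is drawn independently of the losses.

## 8 Conclusions

We determined the minimax error of smooth convex finite-sum optimization under every gradient schedule, up to a universal constant. It is given by the cubic program (1), and PACE attains it online with one gradient per active client. The result covers irregular availability, late delivery, and sliding with any number of summands. A matching characterization for strongly convex losses, noisy gradients or local proximal oracles remains open.

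## Appendix A: Proof of Lemma 1

The function $\mathcal E_M(y)$ is homogeneous of degree two in $y$ and is unchanged by adding a constant to $y$. It therefore suffices to consider $y_0=0$ and $y_T=1$. For $c=(c_I)_{I\in\mathcal I}$, put

$$Q_k(y,c)=\sum_{I:\ s_I\le k\le e_I}L_I(y_k-c_I)^2 .$$

Then $\mathcal E_M(y)=\min_c\sum_kM_kQ_k(y,c)$.

We use the following form of the minimax theorem [24]. If a continuous function is concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the maximum and infimum can be exchanged. Here it gives

$$\max_M\inf_y\mathcal E_M(y)=\inf_{y,c}\max_kQ_k(y,c),$$

where $M$ ranges over probability vectors. It remains to show that $Q:=\max_kQ_k(y,c)\ge\Psi/12$ for all $(y,c)$.

Let $Y_t=\min\{1,\max_{k\le t}y_k\}$. Then $m_t=Y_t-Y_{t-1}$ defines a probability distribution on $\{1,\dots,T\}$.

If $Y_{t-1}<v<Y_t$, then $y_{t-1}\le v\le y_t$. Every gap containing $t$ contributes to both $Q_{t-1}$ and $Q_t$. By convexity in $v$,

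$$\sum_{I\ni t}L_I(v-c_I)^2\le\max\{Q_{t-1},Q_t\}\le Q .$$

Integrating over $v\in(Y_{t-1},Y_t)$ and summing over $t$, we obtain

$$Q\ge\sum_{I\in\mathcal I}L_I\int_{Y_{s_I}}^{Y_{e_I}}(v-c_I)^2\,dv\ge\frac1{12}\sum_{I\in\mathcal I}L_I\,m(I)^3\ge\frac\Psi{12}.\qquad∎$$

## Appendix B: Proof of Theorem 1

**Construction.** With $M^*$ from Lemma 1, define the probability vector

$$M_k=\frac{M_k^*}2+\frac{\mathbf 1\{k=0\}}4+\frac1{4(T+1)},\qquad k=0,\dots,T.$$

All its entries are positive, $M_0\ge1/4$, and $\mathcal E_M\ge\mathcal E_{M^*}/2$.

Let $\nu=(\sqrt{M_k})_{k=0}^T$, which is a unit vector. Let $P_I$ be the orthogonal projection onto the vectors that are supported on $\{s_I,\dots,e_I\}$ and orthogonal to $\nu$. If $v_k=\sqrt{M_k}\,y_k$, then

$$\|P_Iv\|^2=\min_c\sum_{k=s_I}^{e_I}M_k(y_k-c)^2 .$$

For $\eta\ge0$ and $v\in\mathbb R^{T+1}$, set

$$F_i^\eta(v)=\frac{L_i}4\Big[(v_0-R\nu_0)^2+\sum_{I\in\mathcal I_i}\big(\|P_Iv\|-\eta\big)_+^2\Big],\qquad F^\eta=\sum_iF_i^\eta .$$

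The function $(\|\cdot\|-\eta)_+^2$ is the squared distance to a ball, so it is convex and has a 2-Lipschitz gradient. Each coordinate occurs in at most two terms of $F_i^\eta$. Hence, for every $h$,

$$0\le F_i^\eta(v+h)-F_i^\eta(v)-\langle\nabla F_i^\eta(v),h\rangle\le\frac{L_i}4\Big(h_0^2+\sum_{I\in\mathcal I_i}\|P_Ih\|^2\Big)\le\frac{L_i}2\|h\|^2 .$$

Thus $F_i^\eta$ is convex and $L_i$-smooth. Also, $F^\eta\ge0$ and $F^\eta(R\nu)=0$.

**Cost of missing the last coordinate.** If $v_T=0$, then Lemma 1 and $L\ge\Psi$ give

$$4F^0(v)=LM_0(y_0-R)^2+\mathcal E_M(y)\ge\frac\Psi4(y_0-R)^2+\frac\Psi{24}y_0^2\ge\frac{\Psi R^2}{28}.$$

So $F^0(v)\ge\Psi R^2/112$. The function $F^\eta(v)$ is jointly continuous in $(\eta,v)$. By compactness, we can choose $\gamma>0$ such that, with $\eta=\gamma\sqrt{T+1}$,

$$\|v\|\le\rho,\quad|v_T|\le\gamma\quad\Longrightarrow\quad F^\eta(v)\ge\frac{\Psi R^2}{115}.\tag{15}$$

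**Hiding the coordinates.** Let $U\in\mathbb R^{d\times(T+1)}$ have uniformly random orthonormal columns $u_0,\dots,u_T$. Define $f_i(w)=F_i^\eta(U^\top w)$. Assumption 1 holds with $w^*=RU\nu$ and $f^*=0$.

Consider a modified oracle that, in round $t$, omits all terms with $e_I>t$. Its answers in that round depend on $U$ only through $u_0,\dots,u_t$. Run the method against this oracle, and regard its output as a query in round $T$.

A query $w$ in round $t$ is then determined by the method's random seed and $u_0,\dots,u_{t-1}$. Conditionally on these, each $u_k$ with $k\ge t$ is a uniform unit vector in a subspace of dimension $d-t$. Therefore $\mathbb E\langle u_k,w\rangle^2\le\rho^2/(d-T)$.

Let $\mathcal G$ be the event that $|\langle u_k,w\rangle|<\gamma$ for every round $t$, every query $w$ in that round, and every $k\ge t$. Markov's inequality and a union bound give

$$\Pr(\mathcal G)\ge1-\frac{(qT+1)(T+1)\rho^2}{\gamma^2(d-T)}\ge\frac{115}{120}$$

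for all sufficiently large $d$.

If $i\in S_t$, every gap of client $i$ with $e_I>t$ has $s_I\ge t$. On $\mathcal G$, such a gap satisfies $\|P_IU^\top w\|<\eta$ at each query $w$ of round $t$. Its term thus vanishes in a neighborhood of $w$. By induction over the rounds, the true and modified oracles produce the same run on $\mathcal G$.

On this event, the output satisfies the premise of (15). The expected error is therefore at least $\Psi R^2/120$ on average over $U$, and hence for some fixed $U$. ∎

## Appendix C: Proof of Lemma 2

This proof uses only that $\mathcal I$ is a finite family of positively weighted intervals covering $\{1,\dots,T\}$.

By telescoping and (2),

$$\sum_IL_I\delta_I^3=\sum_{t=1}^T\sum_{I\ni t}L_I\Big[(\phi_t-\phi_{s_I})^3-(\phi_{t-1}-\phi_{s_I})^3\Big]\le3\sum_{t=1}^T(\phi_t-\phi_{t-1})=3\phi_T .$$

Taking $m_t=(\phi_t-\phi_{t-1})/\phi_T$ in (1) gives $\Psi\le3/\phi_T^2$.

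For the other direction, let $m$ attain the minimum in (1), and put $\sigma_t=\sum_{I\ni t}L_I\,m(I)^2$. The partial derivative of the objective in $m_t$ is $3\sigma_t$. By optimality, $\sigma_t$ is constant on the support of $m$. Since $\sum_tm_t\sigma_t=\Psi$, that constant is $\Psi$.

Define $\psi_t=(m_1+\dots+m_t)/\sqrt\Psi$, with $\psi_0=0$. We show by induction that $\phi_t\ge\psi_t$.

If $m_t=0$, then $\phi_t\ge\phi_{t-1}\ge\psi_{t-1}=\psi_t$.

If $m_t>0$, suppose that $\phi_t<\psi_t$. The induction hypothesis gives $0\le\phi_t-\phi_{s_I}<\psi_t-\psi_{s_I}$ for all $I\ni t$. Then

$$1=\sum_{I\ni t}L_I(\phi_t-\phi_{s_I})^2<\sum_{I\ni t}L_I(\psi_t-\psi_{s_I})^2\le\frac{\sigma_t}\Psi=1,$$

which is a contradiction. Therefore $\phi_T\ge\psi_T=\Psi^{-1/2}$. ∎

## Appendix D: Proof of Lemma 4

Fix $I=(s,e]$, and use definition (5) for $s+1\le t\le e+1$. It gives

$$\xi_{I,s+1}=0,\qquad\xi_{I,t+1}=\xi_{I,t}+b_{I,t}d_t\quad(t\in I).$$

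By Young's inequality,

$$-\sum_{t\in I}b_{I,t}\langle\Delta_I,d_t\rangle=-\langle\Delta_I,\xi_{I,e+1}\rangle\le\frac{A_e}{8L_I}\|\Delta_I\|^2+\frac{2L_I}{A_e}\|\xi_{I,e+1}\|^2 .$$

Since $A_e=(\phi_s+\delta_I)^3\le4(A_s+\delta_I^3)$, the first term on the right is at most $\frac{A_s+\delta_I^3}{2L_I}\|\Delta_I\|^2$.

For the second term, note that $1/A_t$ is nonincreasing and $\xi_{I,s+1}=0$. Summation by parts gives

$$\frac{2L_I}{A_e}\|\xi_{I,e+1}\|^2\le\sum_{t\in I}\frac{2L_I}{A_t}\Big(\|\xi_{I,t+1}\|^2-\|\xi_{I,t}\|^2\Big)=\sum_{t\in I}\Big(c_{I,t}\langle\xi_{I,t},d_t\rangle+\frac{c_{I,t}b_{I,t}}2\|d_t\|^2\Big).$$

Now sum over $I$. By (6), the inner products add up to $\sum_t\langle H_t,d_t\rangle$. By (7), the remaining terms add up to at most $18\sum_t\phi_t\|d_t\|^2$. This proves (10). ∎

## Appendix E: Proof of Corollary 1

For a gap $I$, let its *window* $I^+$ be the union of $I$ and the next gap of the same client. If there is no next gap, let $I^+=I$. Assign to $I^+$ the weight $L_I$ and the original difference $\Delta_I$. Its left endpoint is still $s_I$. If the window ends before $T$, then $\Delta_I$ is known at the end of its last round.

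Run PACE with windows in place of gaps in (2) and (4)–(8). The windows containing round $t$ start at each client's last two active rounds before $t$, or at round zero if there is only one. The algorithm is therefore implementable online and does not depend on the horizon.

The proof of Lemma 3, applied to the original gaps, pairs $-d_t$ with

$$A_t\nabla f(w_0)+\sum_{I:\,s_I<t}b_{I,t}\Delta_I=G_t+\sum_{I:\,t\in I^+}b_{I,t}\Delta_I .$$

Hence (9) holds with windows in place of gaps. The proofs of (7), Lemma 2 and Lemma 4 do not require a client's intervals to be disjoint, so they apply to the windows. The bound $\|\Delta_I\|\le2L_Ir_T$ is also unchanged. The proof of Theorem 2 now gives error at most $54\Psi^+R^2$, where $\Psi^+$ is the value of (1) for the windows.

Finally, $(x+y)^3\le4(x^3+y^3)$ for $x,y\ge0$, and each gap belongs to at most two windows of its client. Thus $\Psi^+\le8\Psi$, and the error is at most $432\,\Psi R^2$. ∎
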